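# On the Sample Complexity of Heavy-tailed Policy Search with Rough Scores and Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bedi, Parayil, Zhang, Wang and Koppel analyze heavy-tailed policy search under a $\beta$-Hölder condition on the score function. Their guarantee is $O(\epsilon^{-2-2/\beta})$ trajectories for a policy gradient of norm $\epsilon$. We study how much of this cost is unavoidable. For every $\beta\in(0,1]$, we construct Cauchy policies for which any learner needs $\widetilde\Omega(\epsilon^{-1-1/\beta})$ trajectories to find an $\epsilon$-stationary policy no worse than its initial one. The learner may know the reward and the policy class, and may reuse data with unlimited computation. The bound persists in nearly deterministic environments: if one trajectory gives the gradient at any fixed parameter to within $\nu$, the bound drops only by a factor $\log(1/\nu)$. For $\beta\le1/2$ we give a matching algorithm for general MDPs, so the exponent of Bedi et al. can be halved and no more. At polynomially small noise the bound is tight for every $\beta$, and for $\beta=1$ its dependence on $\nu$ is tight as well. All results concern dimension-free rates, up to powers of $\log(1/\epsilon)$.

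## 1 Introduction

Policy search improves a parameterized policy using trajectories from an unknown Markov Decision Process (MDP). Since the value $J$ is non-convex in the parameter, the usual target is a point with $\|\nabla J\|\le\epsilon$, and the usual cost is the number of trajectories.

To cover policies with heavier tails than a Gaussian, Bedi et al. [1] assume only that the score is square integrable and $\beta$-Hölder. After $n$ trajectories, they bound the average *squared* gradient norm by $O(n^{-\beta/(1+\beta)})+O(\lambda)$, where $\lambda$ is their exploration tolerance. When $\lambda$ is negligible, this amounts to $O(\epsilon^{-2-2/\beta})$ trajectories. They interpret the growth in $1/\beta$ as a price of heavy tails.

It is not evident that this price must be paid in data. A rough gradient forces short steps, and the standard bound for exact gradient ascent is $O(\epsilon^{-1-1/\beta})$ iterations. But short steps barely change the policy, so old trajectories remain informative. When the noise is tiny, one trajectory appears to describe the whole landscape. This raises the question:

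*Does a rough score cost trajectories, or only computation?*

We show that it costs nearly one trajectory per iteration. Our results are:

- **A lower bound.** Every learner needs $\widetilde\Omega\big(\epsilon^{-1-1/\beta}/\log(1/\nu)\big)$ trajectories, at every noise level $0<\nu\le\epsilon$ (Theorem 3). The policies are Cauchy with bounded score, so $\lambda=0$.
- **Tightness for general MDPs.** For $\beta\le1/2$, $\widetilde O(\epsilon^{-1-1/\beta})$ trajectories suffice under the assumptions of [1], with no $\lambda$ term (Theorem 1).
- **Tightness at small noise.** At polynomially small $\nu$ the bound is attained for every $\beta$. For $\beta=1$, a trajectory can be reused for order $\log(1/\nu)$ iterations, which matches the lower bound (Theorem 2).

| Problems | Trajectories |
|---|---|
| General MDPs, guarantee of [1] | $O(\epsilon^{-2-2/\beta})$ |
| General MDPs, $\beta\le 1/2$ | $\widetilde\Theta(\epsilon^{-1-1/\beta})$ |
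| Noise $\nu=\epsilon^p$, fixed $p\ge 8/\beta$, any $\beta$ | $\widetilde\Theta(\epsilon^{-1-1/\beta})$ |
| Noise $\nu\le\epsilon^8$, $\beta=1$ | $\widetilde\Theta\big(1+\epsilon^{-2}/\log(1/\nu)\big)$ |

*Table 1. The last two rows concern the one-decision problems of Example 2.*

## 2 Additional Context and Related Work

Zhang, Erdogdu and Garg [2] prove upper bounds for mini-batch policy gradient with Hölder scores. For Lipschitz scores, variance reduction attains $O(\epsilon^{-3})$ [3, 4]. The closest lower bounds for policy search are the $\Omega(\epsilon^{-3})$ and $\Omega(\epsilon^{-4})$ bounds of Paczolay et al. [4], which build on [6]. Their model hides states and actions, and they note that the bounds do not apply directly when trajectories are observed. Ours allows full observation, and its exponent is unbounded as $\beta\to0$.

Lower bounds for non-convex optimization [5–8] count queries to a local oracle. Here each trajectory reveals an entire function, so hiding a rotation from the oracle does not suffice. Foster et al. [9] study this distinction for convex problems. We borrow the use of a monotone chain of stages from Carmon et al. [5]. Li and Pan [7] also combine stages with Euclidean weights, in a non-smooth Lipschitz chain. Our schedule of stage sizes is the restart sequence of Luby, Sinclair and Zuckerman [15].

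The idea of detecting and disabling samples one at a time comes from adaptive data analysis [10, 11]. There the adversary knows the distribution, whereas our policy class is public. Elder [12] posed the version without such private knowledge, and Nissim, Stemmer and Tsfadia [13] proved computational hardness for it. Our argument is information-theoretic. As in Feldman [14], each sample is accurate at any fixed point but fails at points chosen using it.

The algorithm of Theorem 1 combines known tools: mixture importance sampling [4], binary-tree variance reduction [16], and median estimators [17].

*Notation.* Norms are Euclidean or operator norms, and $[K]=\{1,\dots,K\}$. A tilde hides powers of $\log(1/\epsilon)$. Constants $c,C>0$ depend only on $\gamma$ and the constants in Assumptions 1–3. In Lemmas 2–5 they are absolute.

## 3 Markov Decision Problems

An MDP has a transition kernel, a reward $r(s,a)$, a discount $\gamma\in(0,1)$ and an initial state $s_0$. A policy is a positive density $\pi_\theta(a|s)$, continuously differentiable in $\theta\in\mathbb R^d$. Its value is $J(\theta)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$.

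A *learner* knows everything except the transition kernel. It collects $n$ trajectories from $s_0$, choosing actions by any adaptive randomized rule, and returns $\hat\theta$. It *succeeds* if
$$\|\nabla J(\hat\theta)\|\le\epsilon\qquad\text{and}\qquad J(\hat\theta)\ge J(0).\tag{1}$$
The second condition is not imposed in [1]. It excludes stationary plateaus at the bottom of the landscape. Our hard instance has such a plateau, so the lower bound uses this condition, although it tolerates a constant loss in value.

**Example 1 (Cauchy policy).** Given $\phi(\theta,s)\in[-1,1]$, let
$$\pi_\theta(a|s)\propto\frac1{1+(a-\tan\phi(\theta,s))^2}.$$
Under this policy, the mean of $\operatorname{sign}(a)$ is $(2/\pi)\phi(\theta,s)$.

**Example 2 (One-decision problem).** From $s_0$ the system moves to a state $s\sim P$, regardless of the action. One action is rewarded there, and the system then stays in a terminal state. All other rewards are zero. Thus $J=\mathbb E_{s\sim P}J_s$, where the functions $J_s$ are known and only $P$ is unknown. The *noise level* is
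$$\sup_\theta\ \mathbb E_{s\sim P}\|\nabla J_s(\theta)-\nabla J(\theta)\|.$$
At noise level zero, one trajectory suffices.

## 4 Policy Gradient Methods

We use the three assumptions behind the stationarity theorem of [1].

**Assumption 1.** $|r(s,a)|\le U_R$ for all $s,a$.

**Assumption 2.** $\int\|\nabla\log\pi_\theta(a|s)\|^2\pi_\theta(a|s)\,da\le B$ for all $s,\theta$.

**Assumption 3.** $\|\nabla\log\pi_\theta(a|s)-\nabla\log\pi_{\theta'}(a|s)\|\le M\|\theta-\theta'\|^\beta$ for all $s,a,\theta,\theta'$, where $\beta\in(0,1]$.

Let $\tau$ be a trajectory of $H$ steps, where $\Pr(H=h)=(1-\gamma)\gamma^{h-1}$, and let $r_\tau$ be its last reward. Its density relative to a measure independent of $\theta$ is $p_\theta=\prod_t\pi_\theta(a_t|s_t)$. With $S_\theta=\nabla\log p_\theta$, define
$$G_\theta=\frac{r_\tau S_\theta}{1-\gamma}\quad(\tau\sim p_\theta),\qquad D_{\theta,\theta'}=\frac{2r_\tau}{1-\gamma}\cdot\frac{p_\theta S_\theta-p_{\theta'}S_{\theta'}}{p_\theta+p_{\theta'}}\quad\Big(\tau\sim\frac{p_\theta+p_{\theta'}}2\Big).$$

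**Lemma 1.** *Under Assumptions 1–3, $\mathbb EG_\theta=\nabla J(\theta)$ and $\mathbb ED_{\theta,\theta'}=\nabla J(\theta)-\nabla J(\theta')$. There is a constant $M_J$ such that $\nabla J$ is $\beta$-Hölder with constant $M_J$, $\mathbb E\|G_\theta\|^2\le M_J^2$, and*
$$\mathbb E\|D_{\theta,\theta'}\|^2\le M_J^2\|\theta-\theta'\|^{2\beta}\qquad\text{whenever }\|\theta-\theta'\|\le1 .$$

The proof is in Appendix A. Since nearby gradients can be compared cheaply, we estimate differences on dyadic scales.

**Algorithm 1.** Set $\theta_0=0$, $\eta=(\epsilon/(4M_J))^{1/\beta}$, $j_*=\lfloor\log_2(1/\eta)\rfloor$ and $k_*=\lceil 8U_R/((1-\gamma)\eta\epsilon)\rceil$. For $k=0,\dots,k_*$:

1. If $2^{j_*}$ divides $k$, let $g_k$ estimate $\nabla J(\theta_k)$ from fresh copies of $G_{\theta_k}$.
2. Otherwise, let $2^j$ be the largest power of two dividing $k$. Obtain $g_k$ by adding to $g_{k-2^j}$ an estimate of $\mathbb ED_{\theta_k,\theta_{k-2^j}}$ from fresh copies.
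3. If $\|g_k\|\le3\epsilon/4$ or $k=k_*$, return $\theta_k$. Otherwise set $\theta_{k+1}=\theta_k+\eta g_k/\|g_k\|$.

Each estimate has accuracy $\epsilon/(4j_*+4)$, except with probability $1/(10k_*+10)$.

## 5 Complexity Analysis

We first record the attainable rates. We then construct a search problem that uses up samples, and encode it in the stationary points of a value function.

### 5.1 Attainable Rates

Both theorems hold under Assumptions 1–3 for $\epsilon\le c$. They are proved in Appendix B.

**Theorem 1.** *For $\beta\le1/2$, Algorithm 1 succeeds with probability at least $0.9$ using $O(\epsilon^{-1-1/\beta}\log^4(1/\epsilon))$ trajectories.*

**Theorem 2.** *On one-decision problems with noise level at most $\nu\le\epsilon^{8/\beta}$, $O(\epsilon^{-1-1/\beta})$ trajectories suffice for success with probability at least $0.9$. If $\beta=1$, then $O(1+\epsilon^{-2}/\log(1/\nu))$ suffice.*

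### 5.2 A Search Problem That Uses Up Samples

The mechanism is regression to the mean. The learner must select many items with large hidden values and report their average accurately. On the selected items, at least one of the samples it consulted overestimates that average. This sample rejects the correct report and reveals nothing about later choices. A fresh sample has no such bias and accepts the report.

Fix $T=2^{\ell+1}-1\ge7$ and $\sigma\in(0,1]$. Put
$$\Delta=\sigma^2/T^3,\qquad Q=\lceil3/\Delta\rceil,\qquad m=\lceil2\log_2(T/\Delta)\rceil,$$
and let $K$ be sufficiently large in terms of $T$ and $\sigma$. Define *labels* of height $t$ by
$$\Omega_0=[K],\qquad\Omega_t=\Omega_{t-1}\times\Omega_{t-1}\times[K]\times[Q],\qquad\Omega=\Omega_1\cup\dots\cup\Omega_T .$$
A label $\omega=(\omega',\omega'',k,q)$ is a binary tree whose nodes are labels. Its children are $\omega',\omega''$, and its *report* is $q_\omega=q$. It is *proper* if its leaves are distinct, in which case all its nodes are distinct.

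Let $W\in\mathbb R^\Omega$. If $\omega$ has height greater than $m$, let $\overline W_\omega$ be the average of $W$ over the $2^m$ nodes lying $m$ levels below $\omega$. Otherwise put $\overline W_\omega=1$. Define margins $e_\omega=1$ on $\Omega_0$, $e_\omega=-\infty$ for improper $\omega$, and otherwise
$$e_\omega=\min\Big\{e_{\omega'}+1,\ \ e_{\omega''}+1,\ \ 1+2T\big(\tfrac12-|W_\omega-\tfrac32|\big),\ \ 2-\big|\overline W_\omega/\Delta-q_\omega\big|\Big\}.\tag{2}$$
The *table* $s(W)$ has entries $s_\omega(W)=\min\{1,\max\{0,e_\omega\}\}$. It has three properties.

- **(P1)** If $s_\omega(W)>0$, then $\omega$ is proper. Each of its nodes $\xi$ of positive height has $e_\xi>1-T$, so $|W_\xi-\frac32|<1$ and $|\overline W_\xi-q_\xi\Delta|\le(T+1)\Delta$.
- **(P2)** For each $(\omega',\omega'',k)$, at most four values of $q$ give $s_\omega(W)>0$.
- **(P3)** Suppose $\omega',\omega''$ have positive entries and no common leaf. Then there is a $q$ such that $s_\omega(W)=1$ for every $k$ with $W_\omega\in[1,2]$.

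For (P3), note that $\overline W_\omega$ does not depend on $(k,q)$ and lies in $(\frac12,\frac52)$ by (P1). Take $q$ nearest to $\overline W_\omega/\Delta$.

Now draw a hidden vector $\mu\sim N(0,I)$ in $\mathbb R^\Omega$. Let $X_i=\mu+\sigma Z_i$, where the $Z_i$ are independent standard Gaussian vectors.

**Lemma 2.** *If $(n+1)(m+1)<T$, then every randomized rule that computes $\hat\omega\in\Omega_T$ from $s(X_1),\dots,s(X_n)$ satisfies*
$$\Pr\big(s_{\hat\omega}(\mu)>0\big)\le2^{T+1}e^{-T^2/2}.$$

See Appendix C. The selection bias can be as small as $\sigma^2/n$, so many items are needed to expose it. Each level doubles the number of items, which is why $\sigma$ enters only through $m=O(\log(T/\sigma))$.

### 5.3 Stationary Points and the Lower Bound

Let $\mathcal T$ be the set of all $s\in[0,1]^\Omega$ satisfying (P2), extended by $s_\omega=1$ on $\Omega_0$. For each $s\in\mathcal T$ we define a function $F(y;s)$ of $y=(y_1,\dots,y_T)$, where $y_t\in\mathbb R^{\Omega_t}$.

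**Scales.** The *block* of order $0$ is the sequence $(1)$. The block of order $j$ consists of two blocks of order $j-1$ followed by $2^j$, and its sum is $(j+1)2^j$. Let $(R_1,\dots,R_T)$ be the block of order $\ell$. Then $R_{t+1}\le2R_t$.

**Stages.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Put $z_t=\chi(\|y_t/R_t\|^2)\,y_t/R_t$, and put $z_\omega=K^{-1/2}$ on $\Omega_0$. Define
$$x_t=\sum_{\omega\in\Omega_t}s_\omega^2z_\omega^2,\qquad h_t=\sum_{\omega\in\Omega_t}b_\omega z_\omega,\qquad b_\omega=K^{-1/2}s_\omega s_{\omega'}s_{\omega''}z_{\omega'}z_{\omega''}.$$
Thus $x_t$ measures the mass on accepted labels of height $t$, and $h_t$ rewards merging accepted labels of height $t-1$. We have $x_0=1$. Writing $b_t=(b_\omega)_{\omega\in\Omega_t}$, property (P2) gives
$$\|b_t\|\le2x_{t-1},\qquad|h_t|\le16.\tag{3}$$

**Combination.** Adding the stages would give a Lipschitz constant of order $\sqrt T$, which is too large. We combine them by a smooth binary search instead.

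Split the index interval of each block of order $j\ge1$ after its first sub-block, and split the remainder after the second sub-block. This gives a binary tree of intervals. Let $\delta=10^{-5}$. Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $[0,\delta]$ and $\pi/2$ on $[2\delta,\infty)$.

Put $L_I=16\sum_{t\in I}R_t$ and $F_{\{t\}}=R_th_t$. If $I$ splits into $I_1,I_2$ and $t=\max I_1$, put
$$F_I=\cos\vartheta(x_t)\,(F_{I_1}-L_{I_1})+\sin\vartheta(x_t)\,(F_{I_2}+L_{I_2})+L_{I_1}-L_{I_2}.\tag{4}$$
Finally, let $F=F_{[T]}$.

**Lemma 3.** *For all $s\in\mathcal T$ and all $y$, we have $|F|\le16(\ell+1)T$, $\|\nabla F\|\le C\ell^{3/2}$ and $\|\nabla^2F\|\le C$.*

Merging requires labels with disjoint leaves, so the mass must be spread out. We enforce this with coordinate caps. Let $\kappa_0=K^{-1/2}$ and $\kappa_t=5\kappa_{t-1}^2/(\delta\sqrt K)$. Define the convex set
$$\mathcal D=\{y:\ \|y_t\|\le R_t\text{ and }0\le y_\omega\le R_t\kappa_t\text{ for all }t\in[T],\ \omega\in\Omega_t\}.$$

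**Lemma 4.** *With probability at least $1/2$ over $\mu$, the following holds for $s=s(\mu)$. At every $y\in\mathcal D$ with $x_T<2\delta$, there is a vector $v$ with $\|v\|\le1$ and $\langle\nabla F(y;s),v\rangle\ge\delta/10$. This vector has nonpositive inner product with every outward normal of $\mathcal D$ at $y$.*

**Lemma 5.** *For every fixed $\mu$ and $y$, and a standard Gaussian vector $Z$,*
$$\mathbb E\big\|\nabla F(y;s(\mu+\sigma Z))-\nabla F(y;s(\mu))\big\|\le CT^5\sigma .$$

Lemmas 3–5 are proved in Appendices D–F. They show that a stationary point must contain a solution of the search problem, which yields the main result.

**Theorem 3.** *Fix $U_R,B,M>0$, $\gamma\in(0,1)$ and $\beta\in(0,1]$. There is $c>0$ such that the following holds whenever $0<\nu\le\epsilon\le c$. There is a family of one-decision problems with noise level at most $\nu$, sharing one reward and one Cauchy policy class with bounded score, that satisfies Assumptions 1–3. For every learner using*
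$$1\le n\le\frac{c}{\log(1/\nu)}\Big(\epsilon\log^{3/2}\frac1\epsilon\Big)^{-1-1/\beta}$$
*trajectories, some member of the family has*
$$\Pr\big(\|\nabla J(\hat\theta)\|\le\epsilon\ \text{ and }\ J(\hat\theta)\ge J(0)-c\big)\le0.1 .$$

The proof is in Appendix G. Taking $\nu=\epsilon$ matches Theorem 1, and taking $\nu$ smaller gives the last two rows of Table 1. For $\beta\le1/2$, reducing the noise from a constant to any fixed power of $\epsilon$ therefore leaves the optimal exponent unchanged.

The theorem limits what can be deduced from Assumptions 1–3 with constants independent of $d$, as in [1]. The dimension of the hard instance is doubly exponential in $T$. Its roughness comes from the location map of the policy, so the theorem makes no claim about the linear-feature examples of [1].

## 6 Conclusion

Under the assumptions of [1], a rough score costs trajectories even when computation is free and the environment is nearly deterministic. For $\beta\le1/2$, the optimal exponent for task (1) is $1+1/\beta$. We do not determine the exponent for $\beta>1/2$ at constant noise. We also leave open whether the lower bound holds in polynomial dimension, or with no condition on $J(\hat\theta)$.

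# Appendix

## A Proof of Lemma 1

Assumption 2 and Cauchy–Schwarz give $\mathbb E_\theta[\|S_\theta\|^2\mid H]\le BH^2$. This bounds $\mathbb E\|G_\theta\|^2$. Assumption 3 gives, for all $y$,
$$\|S_{\theta+y}-S_\theta\|\le HM\|y\|^\beta,\qquad\Big|\log\frac{p_{\theta+y}}{p_\theta}-\langle y,S_\theta\rangle\Big|\le HM\|y\|^{1+\beta}.\tag{5}$$
Let $u$ be a unit vector and $y=\pm u/H$. By (5), $e^{\langle y,S_\theta\rangle}p_\theta\le e^Mp_{\theta+y}$. Hence
$$\mathbb E_\theta\big[e^{\langle y,S_\theta\rangle}\|S_\theta\|^2\mid H\big]\le e^M\,\mathbb E_{\theta+y}\big[\|S_\theta\|^2\mid H\big]\le2e^M(B+M^2)H^2 .$$
Since $x^2\le e^x+e^{-x}$, it follows that
$$\mathbb E_\theta\big[\langle u,S_\theta\rangle^2\|S_\theta\|^2\mid H\big]\le CH^4.\tag{6}$$

Now let $\theta'=\theta+\varrho u$ with $0\le\varrho\le1$, and put $\psi=(p_\theta-p_{\theta'})/(p_\theta+p_{\theta'})$. Then
$$D_{\theta,\theta'}=\frac{r_\tau}{1-\gamma}\big[(S_\theta-S_{\theta'})+\psi\,(S_\theta+S_{\theta'})\big].$$
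Since $|\psi|\le\min\{1,|\log(p_{\theta'}/p_\theta)|\}$, (5) yields
$$\|D_{\theta,\theta'}\|\le C\big[H\varrho^\beta+\varrho\,(|\langle u,S_\theta\rangle|+H)\,\|S_\theta\|\big].$$
By (6), the second moment under $p_\theta$ is at most $C\varrho^{2\beta}\,\mathbb EH^4$. By symmetry the same holds under $p_{\theta'}$, and hence under the mixture.

By definition, $\mathbb ED_{\theta,\theta'}=\mathbb EG_\theta-\mathbb EG_{\theta'}$. So the bounded vector field $\mathbb EG_\theta$ is $\beta$-Hölder. Finally, $J(\theta)=\mathbb E_\theta r_\tau/(1-\gamma)$, and Fubini's theorem shows that $J(\theta')-J(\theta)$ is the line integral of this field. The field is therefore $\nabla J$. ∎

## B Proofs of Theorems 1 and 2

**Theorem 1.** The mean of a random vector with second moment $V$ can be estimated to accuracy $\epsilon'$, except with probability $\delta'$, from $O((1+V/\epsilon'^2)\log(1/\delta'))$ copies [17]. To do so, form $O(\log(1/\delta'))$ batch means, each accurate to $\epsilon'/3$ with probability $3/4$. Return one that lies within $2\epsilon'/3$ of more than half of them.

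With probability at least $0.9$, all estimates in Algorithm 1 are accurate. Each $g_k$ is a sum of at most $j_*+1$ estimates, so $\|g_k-\nabla J(\theta_k)\|\le\epsilon/4$. Along any step, the directional derivative of $J$ then exceeds
$$3\epsilon/4-\epsilon/4-M_J\eta^\beta=\epsilon/4.$$
Each step thus gains more than $\eta\epsilon/4$. Since $|J|\le U_R/(1-\gamma)$, the algorithm stops before $k_*$, and its output satisfies (1).

By Lemma 1, an estimate at level $j$ costs $O(4^{j\beta}\log^3(1/\epsilon))$ trajectories. This includes the estimates of step 1, counted at level $j_*$, because $2^{j_*}\eta\ge1/2$. Level $j$ occurs $O(k_*2^{-j})$ times. The total is
$$O\Big(k_*\log^3(1/\epsilon)\sum_{j\le j_*}2^{j(2\beta-1)}\Big).$$
For $\beta\le1/2$, the sum is $O(\log(1/\epsilon))$. ∎

**Theorem 2.** For the first claim, run step 3 of Algorithm 1 with $g_k=\nabla J_s(\theta_k)$, drawing a fresh state $s$ each time. By Markov's inequality, all errors are at most $\epsilon/4$, except with probability $4(k_*+1)\nu/\epsilon=O(\epsilon)$. The argument above then applies.

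For $\beta=1$, use $\theta_{k+1}=\theta_k+g_k/M_J$ and stop when $\|g_k\|\le3\epsilon/4$. While the errors are at most $\epsilon/4$, each step gains at least $\|g_k\|^2/(6M_J)$. So $O(\epsilon^{-2})$ steps suffice.

Keep each state $s$ for $\lfloor\frac12\log_2(1/\nu)\rfloor$ consecutive steps. Within one such phase, let $\theta_i^*$ be exact gradient ascent from the same starting point. These points do not depend on $s$, so $E_i=\|\nabla J_s(\theta_i^*)-\nabla J(\theta_i^*)\|$ has mean at most $\nu$.

Lemma 1, applied with $P$ a point mass, shows that $\nabla J_s$ is $M_J$-Lipschitz. Hence $Y_i=M_J\|\theta_i-\theta_i^*\|$ satisfies $Y_{i+1}\le2Y_i+E_i$, which gives $\mathbb EY_i\le(2^i-1)\nu$. Throughout the phase,
$$\mathbb E\|g_i-\nabla J(\theta_i)\|\le\mathbb E(2Y_i+E_i)\le2^{i+1}\nu\le\sqrt\nu\le\epsilon^4 .$$
Markov's inequality and a union bound over $O(\epsilon^{-2})$ steps finish the proof. ∎

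## C Proof of Lemma 2

**What the samples reveal.** Say that sample $i$ *sees* $\omega$ if $|\overline X_{i,\xi}-q_\xi\Delta|\le(T+1)\Delta$ for every node $\xi$ strictly below $\omega$ of height greater than $m$. Let $A(\omega)$ be the set of samples that see $\omega$. These sets can only grow as one moves down a tree.

Give the rule all values $X_{i,\omega}$ with $i\in A(\omega)$. These values determine the tables. Indeed, if $i\in A(\omega)$, then $i$ sees every node of $\omega$. Otherwise $s_\omega(X_i)=0$ by (P1).

Reveal the values in order of height. The sets $A(\omega)$ at one height are determined by the values already revealed, and the variables at that height are independent of the earlier ones. So the joint density of $\mu$ and the revealed values is a product over $\omega$ of a Gaussian prior and the Gaussian likelihoods for $i\in A(\omega)$. Given the revealed values, the $\mu_\omega$ are therefore independent Gaussians, with variances at most $1$ and means
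$$\hat\mu_\omega=\frac{\sum_{i\in A(\omega)}X_{i,\omega}}{|A(\omega)|+\sigma^2}.$$

Condition also on the rule's randomness, which fixes $\hat\omega$. We may assume that $\hat\omega$ is proper. For each of its nodes $\xi$ of height greater than $m$, the difference $\overline\mu_\xi-\overline{\hat\mu}_\xi$ is a centered Gaussian with variance at most $2^{-m}\le\Delta^2/T^2$. There are fewer than $2^T$ such nodes. So, except with probability $2^{T+1}e^{-T^2/2}$, they all satisfy
$$|\overline\mu_\xi-\overline{\hat\mu}_\xi|\le\Delta.\tag{7}$$

**Each group of $m+1$ levels uses up a sample.** Suppose that (7) holds and $s_{\hat\omega}(\mu)>0$. Let $\omega$ be a node of $\hat\omega$ of height at least $m+2$. Let $\xi$ be a child of $\omega$, and put $A=A(\omega)$.

Both $\mu$ and every sample $i\in A$ agree with the report at $\xi$ to within $(T+1)\Delta$. Hence $\overline X_{i,\xi}\le\overline\mu_\xi+2(T+1)\Delta$ for $i\in A$. If every node $m$ levels below $\xi$ were seen by exactly $A$, then (7) would give
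$$\overline\mu_\xi-\Delta\le\frac{\sum_{i\in A}\overline X_{i,\xi}}{|A|+\sigma^2}\le\frac{|A|}{|A|+\sigma^2}\,\overline\mu_\xi+2(T+1)\Delta .$$
By (P1), $\overline\mu_\xi\ge1/2$. Also $|A|+\sigma^2\le T$. So we would have $\sigma^2/(2T)\le(2T+3)\sigma^2/T^3$, which is false for $T\ge7$.

Thus some node $m+1$ levels below $\omega$ is seen by strictly more samples than $\omega$. Since $T>(n+1)(m+1)$, we can repeat this $n+1$ times, starting from the root. This produces a node seen by more than $n$ samples, a contradiction. ∎

## D Proof of Lemma 3

Induction on (4), starting from (3), gives $|F_I|\le L_I$. This proves the first bound.

For the derivatives, give each leaf and each split its own copies of the vectors $y_t$ that it uses. Each $y_t$ is copied at most three times. It therefore suffices to bound the derivatives with respect to these independent copies.

By (P2) and Cauchy–Schwarz, the trilinear form defining $h_t$ has norm at most $2$. The map $y\mapsto\chi(\|y\|^2)y$ and its first two derivatives are bounded independently of the dimension. Since $1\le R_t\le2R_{t-1}$, each leaf $R_th_t$ has gradient and Hessian bounded by $C$.

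Consider a split in a block of order $j$. Here $R_t=2^{j-1}$ and $L_I\le16(j+1)2^j$. The functions $\cos\vartheta(x_t)$ and $\sin\vartheta(x_t)$ have gradients at most $C2^{-j}$ and Hessians at most $C4^{-j}$. Let $\mathsf g_I$ and $\mathsf h_I$ be the suprema of the gradient and Hessian norms of $F_I$. The three groups of variables in (4) are disjoint and $\cos^2+\sin^2=1$, so
$$\mathsf g_I^2\le\max_i\mathsf g_{I_i}^2+C(j+1)^2,\qquad\mathsf h_I\le\max_i\mathsf h_{I_i}+C2^{-j}\big(\max_i\mathsf g_{I_i}+j+1\big).$$
A path in the tree has at most two splits of each order. The first recursion gives $\mathsf g_I\le C(j+1)^{3/2}$. The increments in the second are then summable over $j$. ∎

## E Proof of Lemma 4

**Choice of $K$.** A standard Gaussian lies in $[1,2]$ with probability greater than $0.13$. The number of triples $(\omega',\omega'',q)$ is polynomial in $K$. By Hoeffding's inequality, for large $K$, with probability at least $1/2$ every triple has at least $K/9$ values of $k$ with $\mu_{(\omega',\omega'',k,q)}\in[1,2]$. Fix such a $\mu$.

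The numbers $V_t=\kappa_t^2|\Omega_t|$ satisfy $V_0=1$ and $V_t=25\delta^{-2}QV_{t-1}^2$, so they do not depend on $K$. At most a fraction $4^t/K$ of the pairs in $\Omega_t^2$ share a leaf. On $\mathcal D$ we have $z_t=y_t/R_t$, with Jacobian $I/R_t$. So for large $K$, throughout $\mathcal D$ and for all $t$,
$$\sum_{\omega',\omega''\in\Omega_t\text{ sharing a leaf}}z_{\omega'}^2z_{\omega''}^2\le\frac{4^tV_t^2}{K}\le\frac{\delta^2}2.\tag{8}$$

**The active stages.** View $F$ as a function of the scalars $x_t,h_t$. The derivative of (4) with respect to its angle is
$$\sin\vartheta\,(L_{I_1}-F_{I_1})+\cos\vartheta\,(F_{I_2}+L_{I_2})\ge0.\tag{9}$$
So $F$ is nondecreasing in every $x_t$. Also $\partial F/\partial h_t=w_tR_t$, where $w_t\ge0$ is the product of the sines and cosines on the path to leaf $t$. These weights satisfy $\sum_tw_t^2=1$.

Leaf $t$ lies to the right of the split at $t-1$ and to the left of the split at $t$, whenever these splits exist. Together with $x_0=1$ and $x_T<2\delta$, this shows that
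$$w_t>0\quad\Longrightarrow\quad x_{t-1}>\delta\ \text{ and }\ x_t<2\delta .$$

**A direction for one stage.** Fix $t$ with $w_t>0$, so that $\sqrt{x_t}\le1/200$. Let $\tilde b$ agree with $b_t$ on the labels with $s_\omega=1$ and vanish elsewhere. By (P3), the choice of $\mu$, and (8),
$$\|\tilde b\|^2\ge\tfrac19\big(x_{t-1}^2-\delta^2/2\big)\ge(x_{t-1}/5)^2 .$$
So the unit vector $p=\tilde b/\|\tilde b\|$ has entries in $[0,\kappa_t]$. Put
$$u=(p-z_t)_+,\qquad\zeta=\langle u,z_t\rangle,\qquad v_t=u-\zeta z_t .$$
Since $0\le u\le p$ and $p$ is supported where $s_\omega=1$, we have
$$0\le\zeta\le\langle p,z_t\rangle\le\sqrt{x_t}\le1/200.$$
Also $\|v_t\|^2=\|u\|^2-\zeta^2(2-\|z_t\|^2)\le1$.

This direction respects every active constraint. Its $\omega$-entry is nonnegative if $z_\omega=0$ and nonpositive if $z_\omega=\kappa_t$. If $\|z_t\|=1$, then $\langle v_t,z_t\rangle=0$.

Moving $z_t$ along $v_t$ changes three quantities.

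- $x_t$ changes at rate $2\zeta(1-x_t)\ge0$.
- $h_t$ changes at rate $\langle b_t,u\rangle-\zeta h_t$. By (3), this is at least
$$\|\tilde b\|\,\langle p,p-z_t\rangle-2\zeta x_{t-1}\ge\big(\tfrac{199}{1000}-\tfrac1{100}\big)x_{t-1}\ge0.18\,\delta .$$
- If $t<T$, then $h_{t+1}$ is a quadratic form in $z_t$ with nonnegative coefficients. It changes at rate at least $-2\zeta h_{t+1}\ge-4\zeta x_t\ge-0.04\,\delta$.

**Combining the stages.** Let $v=(w_tv_t)_t$, with zero components where $w_t=0$. Then $\|v\|\le1$. Since $\mathcal D$ has nonempty interior, its normal cone is generated by the active constraints, so $v$ satisfies the condition on normals.

Along $v$, the vector $z_t$ moves with velocity $w_tv_t/R_t$. Using $R_{t+1}\le2R_t$ and $\sum_tw_tw_{t+1}\le1$, we obtain
$$\langle\nabla F,v\rangle\ge0.18\,\delta\sum_tw_t^2-0.04\,\delta\sum_{t<T}\frac{R_{t+1}}{R_t}w_tw_{t+1}\ge\frac\delta{10}.\qquad∎$$

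## F Proof of Lemma 5

Write $s=s(\mu+\sigma Z)$, and mark with a star the quantities computed from $s(\mu)$. Both tables vanish on improper labels. For proper $\omega$, (2) bounds $|s_\omega-s_\omega^*|$ by the largest of the numbers $2T\sigma|Z_\xi|$ and $\sigma|\overline Z_\xi|/\Delta$. Here $\xi$ ranges over the nodes of $\omega$ of height greater than $0$ and $m$, respectively. These are the absolute values of fewer than $2^{T+1}$ centered Gaussians, each with standard deviation at most $2T\sigma$. Hence
$$\mathbb E(s_\omega-s_\omega^*)^2\le CT^3\sigma^2.\tag{10}$$
The same bound holds for $c_\omega=s_\omega s_{\omega'}s_{\omega''}-s^*_\omega s^*_{\omega'}s^*_{\omega''}$.

We next sum over reports without losing a factor $Q$. Fix $(\omega',\omega'',k)$ forming proper labels. At most seven values of $q$ lie within $3$ of $\overline\mu_\omega/\Delta$. For all other values, $s^*_\omega=0$. For those values we also have $s_\omega=0$, unless the height exceeds $m$ and $\sigma|\overline Z_\omega|>\Delta$. That event has probability at most $\sigma^2$, and on it at most four of these entries are nonzero. Therefore
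$$N_{\omega'\omega''}:=\frac1K\sum_{k,q}c_\omega^2\qquad\text{satisfies}\qquad\mathbb EN_{\omega'\omega''}\le CT^3\sigma^2.$$

The gradient of $h_t-h_t^*$ in $z_t$ has squared norm $\sum N_{\omega'\omega''}z_{\omega'}^2z_{\omega''}^2$. Its gradient in $z_{t-1}$ is a sum of two terms, one for each child. By Cauchy–Schwarz, the first has squared norm at most
$$\sum_{\omega'}\Big(\sum_{\omega''}N_{\omega'\omega''}z_{\omega''}^2\Big)\Big(\sum_{\omega'',k,q}z^2_{(\omega',\omega'',k,q)}\Big),$$
and the second is symmetric. Since $\|z_t\|\le2$ for every $t$, all these quantities have mean at most $CT^3\sigma^2$. By (10), so does the squared gradient norm of $x_t-x_t^*$.

Both differences are homogeneous in $z_t$, so Euler's identity bounds their values in terms of their gradients. Thus each $x_t$ and $h_t$, and its gradient in $y$, differs from its starred version by at most $CT^{3/2}\sigma$ in mean. The gradients themselves are bounded by $C$.

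Finally, $\partial F/\partial x_t$ is (9) multiplied by $\vartheta'(x_t)$ and by sines and cosines of other angles, while $\partial F/\partial h_t=w_tR_t$. Differentiating once more shows that all first and second partial derivatives of $F$ in these $2T$ scalars are at most $CL_{[T]}$. By the chain rule, the mean gradient error is at most
$$C\,T^2L_{[T]}\,T^{3/2}\sigma\le CT^5\sigma.\qquad∎$$

## G Proof of Theorem 3

**Removing the constraints.** Let $\Psi(0)=0$ and $\Psi'(u)=\min\{u,1,(T+1-u)_+\}$. Then $\Psi\le T$. For a large absolute constant $C_1$, put $\Lambda=C_1\ell^{3/2}$ and
$$f(y;s)=F(y;s)-\Lambda\,\Psi(\operatorname{dist}(y,\mathcal D)).$$
Let $y^\circ$ be the projection of $y$ onto $\mathcal D$. The map $y\mapsto y-y^\circ$ and the gradient of $\Psi(\|\cdot\|)$ are both $1$-Lipschitz, and their composition is the gradient of $\Psi(\operatorname{dist}(\cdot,\mathcal D))$. So Lemma 3 gives
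$$|F|\le\Lambda T/10,\qquad|f|\le2\Lambda T,\qquad\|\nabla f\|\le2\Lambda,\qquad\operatorname{Lip}(\nabla f)\le2\Lambda .$$
Call $\mu$ *good* if the conclusion of Lemma 4 holds. We need two facts.

**(a)** If $\operatorname{dist}(y,\mathcal D)\ge T$, then $f(y;s)\le f(0;s)-\Lambda T/2$ for every $s$. This holds because $0\in\mathcal D$ and $\Psi(T)=T-\frac12$.

**(b)** Suppose $\mu$ is good, $\operatorname{dist}(y,\mathcal D)<T$ and $\|\nabla f(y;s(\mu))\|\le\delta/30$. Then $x_T\ge2\delta$ at $y^\circ$, for the table $s(\mu)$.

To prove (b), put $u=\|y-y^\circ\|$. By Lemma 3, $\Lambda\min\{u,1\}\le C\ell^{3/2}$, so $u\le C/C_1$. If $x_T<2\delta$, take $v$ from Lemma 4 at $y^\circ$. Since $y-y^\circ$ is an outward normal,
$$\langle\nabla f(y),v\rangle\ge\langle\nabla F(y),v\rangle\ge\delta/10-Cu>\delta/30$$
for large $C_1$. This is a contradiction.

**The MDP.** Set $\sigma=\nu T^{-6}$. In Example 2, let $P$ be the law of the table $s(\mu+\sigma Z)$, so that the family is indexed by $\mu$. The reward at a table is $U_R\operatorname{sign}(a)$. Use the policy of Example 1, with $\phi=0$ at the initial and terminal states, and with
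$$\phi(\theta,s)=\frac{f(\theta/\rho;s)}{2\Lambda T}\quad(s\in\mathcal T),\qquad\rho=C_2T^{-1/(1+\beta)}.$$
Neither the reward nor the policy depends on $\mu$.

The score is $\nabla\phi$ times a function that is bounded and Lipschitz in $\phi\in[-1,1]$, uniformly in $a$. So the score has norm at most $C/(T\rho)$ and Lipschitz constant at most $C/(T\rho^2)$. Interpolating, its $\beta$-Hölder constant is at most $C/(T\rho^{1+\beta})=C\,C_2^{-1-\beta}$. Assumptions 1–3 therefore hold for large $C_2$.

By Example 1,
$$J_s(\theta)=\frac{2\gamma U_R}{\pi}\,\phi(\theta,s),\qquad\nabla J_s(\theta)=\Gamma\,\nabla f(\theta/\rho;s),\qquad\Gamma=\frac{\gamma U_R}{\pi\Lambda T\rho}.$$
Here $\Gamma$ is of order $\ell^{-3/2}T^{-\beta/(1+\beta)}$. Choose the largest $\ell$ with $\Gamma\delta/60\ge\epsilon$. Then
$$T\asymp\big(\epsilon\log^{3/2}(1/\epsilon)\big)^{-1-1/\beta},\qquad m\le C\log(1/\nu).$$
For small $c$, the bound on $n$ gives $(n+1)(m+1)<T$. By Lemma 5, the noise level is at most $C\Gamma\nu/T\le\nu$. The same lemma gives, for every $\theta$,
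$$\big\|\Gamma^{-1}\nabla J(\theta)-\nabla f(\theta/\rho;s(\mu))\big\|\le C\nu/T\le\delta/60.\tag{11}$$

**The reduction.** Draw $\mu\sim N(0,I)$. The learner's $n$ trajectories can be simulated from the tables $s(X_1),\dots,s(X_n)$. Given its output, project $\hat\theta/\rho$ onto $\mathcal D$, which does not depend on $\mu$, and read off $z_T$. Output each $\omega\in\Omega_T$ with probability $z_\omega^2$, assigning any remaining probability arbitrarily. Call the result $\hat\omega$.

Take $c<\gamma U_R/(2\pi)$, and let $\mathcal E$ be the event in the theorem. On $\mathcal E$, fact (a) forces $\operatorname{dist}(\hat\theta/\rho,\mathcal D)<T$. Also, (11) gives $\|\nabla f(\hat\theta/\rho;s(\mu))\|\le\delta/30$. If $\mu$ is good, fact (b) now gives $x_T\ge2\delta$. Hence $s_{\hat\omega}(\mu)>0$ with conditional probability at least $2\delta$. By Lemma 2,
$$2\delta\,\Pr(\mathcal E\text{ and }\mu\text{ is good})\le2^{T+1}e^{-T^2/2}.$$
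Good vectors have probability at least $1/2$. So some good $\mu$ satisfies
$$\Pr(\mathcal E\mid\mu)\le\delta^{-1}2^{T+1}e^{-T^2/2},$$
which is at most $0.1$ for small $\epsilon$. ∎
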